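# Tight Bicriteria Approximations for Individually Fair Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ diverse points from an $n$-point metric space so that every point has a chosen point within a small multiple of the distance to its $\frac nk$-th nearest neighbor. Li and Wang (NeurIPS 2025) gave $(5+\varepsilon,3)$-, $(8+\varepsilon,3)$-, and $(32+\varepsilon,3)$-bicriteria approximations for max-min, max-sum, and sum-min diversification, where the two factors measure diversity and fairness. Their max-min algorithm takes time exponential in $k$. We give deterministic polynomial-time $(2,2)$-approximations for max-min and max-sum diversification. Under standard assumptions, neither factor can be lowered, however much the other is raised. For sum-min diversification, we give randomized polynomial-time $(2+\varepsilon,3)$- and $(\frac83+\varepsilon,2)$-approximations for all $k$. The first is optimal in diversity up to $\varepsilon$, and the second is optimal in fairness.

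## 1 Introduction

A subset chosen to summarize a population, or to serve it, should avoid redundancy and leave nobody without a nearby representative. *Diversity maximization* formalizes the first goal. Its three standard objectives are the smallest pairwise distance (*max-min*), the sum of pairwise distances (*max-sum*), and the sum of nearest-neighbor distances (*sum-min*) among the chosen points. The *individual fairness* of Jung et al. [11] formalizes the second goal.

Li and Wang [13] combined the two. They compute disjoint balls around a set of centers, require a chosen point in each ball, and call an algorithm for matroid constraints. The centers themselves have fairness factor 2, but replacing them by arbitrary points of their balls raises this factor to 3. Li and Wang asked whether their ratios can be improved, and whether individual fairness makes diversity maximization harder to approximate.

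Our starting point is that the centers can be exchanged into any fair solution while every pairwise distance keeps at least half its value. A direct use of this fact would multiply the approximation ratio by 2. We show how to avoid all or most of this extra loss.

**Our Contributions.** For every fairness parameter $\alpha\ge1$, every $2\le k\le n$, and every fixed $\varepsilon>0$, we obtain the following.

- **Max-Min Diversification:** a $(2,2)$-bicriteria approximation in $O(n^2)$ time (Theorem 3).
- **Max-Sum Diversification:** a deterministic polynomial-time $(2,2)$-bicriteria approximation (Theorem 4).
- **Sum-Min Diversification:** randomized polynomial-time $(2+\varepsilon,3)$- and $(\frac83+\varepsilon,2)$-bicriteria approximations (Theorem 5).

| Objective | Li and Wang [13] | This paper | Lower bound on each factor |
|---|---|---|---|
| Max-min | $(5+\varepsilon,3)$, time exponential in $k$ | $(2,2)$ | 2 |
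| Max-sum | $(8+\varepsilon,3)$ | $(2,2)$ | 2 |
| Sum-min | $(32+\varepsilon,3)$, for $k<n/3$ | $(2+\varepsilon,3)$ and $(\frac83+\varepsilon,2)$ | 2 |

The lower bounds are conditional and are stated in Section 3. We know of no earlier constant-factor approximation for these objectives with fairness factor below 3.

## 2 Related Work

**(Unconstrained) Diversity Maximization.** Farthest-point insertion [8] is a 2-approximation for max-min diversification [20]. Hassin et al. [9] obtained factor 2 for max-sum diversification using matchings, and Gollapudi and Sharma [7] handled an additional linear term by moving it into the edge weights. We use all three ideas. For sum-min diversification, Bhaskara et al. [4] obtained factor 8 from a linear program (LP) that packs balls, and Mahabadi and Narayanan [14] gave another constant-factor algorithm. Our LP builds on the packing constraints of [4].

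**Diversity Maximization under Group Fairness Constraints.** Under matroid constraints, factor 2 is known for max-sum [1] and factor 8 for sum-min [4]. Max-min diversification with group quotas was studied in [2, 18, 22]. Recent algorithms achieve factor 6 in time doubly exponential in the number of groups [15], factor 4 for a constant number of groups [3], and factor 4 in time $n^{O(1)}2^{O(k)}$ [17]. The reduction of [13] can create $k$ groups, so these results do not make it polynomial. Its fairness guarantee is also 3 whichever subroutine is used.

**Individual Fairness in Clustering Problems.** The greedy choice of centers in Algorithm 1 goes back to Plesník [19]. Versions of it are used for individual fairness in [11, 13, 16, 21]. Mahabadi and Vakilian [16] extend such centers by farthest points to initialize a local search for clustering, and our max-min algorithm uses the same procedure. Ebbens et al. [5] gave a $(2,2)$-approximation for individually fair $k$-center, the closest clustering analogue of Theorem 3.

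## 3 Problem Definition

Let $(P,d)$ be a metric space on $n$ points, and let $2\le k\le n$. Write $d(v,S)=\min_{s\in S}d(v,s)$, with $d(v,\emptyset)=\infty$, and $a^+=\max\{a,0\}$. The objectives are:

1. **Max-Min:** $\mathsf{div}_{\rm mm}(S)=\min_{u\in S}d(u,S\setminus\{u\})$.
2. **Max-Sum:** $\mathsf{div}_{\rm ms}(S)=\sum_{u\in S}\sum_{v\in S}d(u,v)$.
3. **Sum-Min:** $\mathsf{div}_{\rm sm}(S)=\sum_{u\in S}d(u,S\setminus\{u\})$.

**Definition 1 (Fair Radius).** The fair radius $r(v)$ is the least $r$ such that at least $n/k$ points lie within distance $r$ of $v$.

**Definition 2 ($\alpha$-Fair $k$-Selection).** A set $S\subseteq P$ of exactly $k$ points is $\alpha$-fair if $d(v,S)\le\alpha r(v)$ for all $v\in P$.

**Definition 3 (Bicriteria Approximation).** An algorithm is a $(\beta,\gamma)$-bicriteria approximation if, whenever an $\alpha$-fair $k$-selection exists, it returns a $\gamma\alpha$-fair $k$-selection $S$ with $\mathsf{div}(O)\le\beta\,\mathsf{div}(S)$. Here and below, $O$ is an $\alpha$-fair $k$-selection of maximum diversity.

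Our algorithms return a $\gamma\alpha$-fair $k$-selection even when $O$ does not exist, so they also meet the definition in [13].

**Hardness of Approximation.** For large enough $\alpha$, every $k$-set is $\alpha$-fair. The unconstrained lower bounds therefore carry over, as observed in [13].

**Theorem 1 ([4, 13, 20]).** *Fix $\beta<2$ and any $\gamma$. With $\alpha$ part of the input, max-min diversification has no polynomial-time $(\beta,\gamma)$-bicriteria approximation unless P = NP. The same holds for max-sum and sum-min diversification under the planted clique conjecture.*

Jung et al. [11] proved that deciding whether a 1-fair selection exists is NP-hard. For completeness, Appendix A.1 proves the gap version that we need.

**Theorem 2.** *Fix $\gamma<2$ and any $\beta$. Unless P = NP, none of the three problems has a polynomial-time $(\beta,\gamma)$-bicriteria approximation for $\alpha=1$. The same holds for randomized algorithms unless RP = NP.*

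## 4 Our Algorithms

We work with a general radius function $R:P\to\mathbb R_{\ge0}$. A set $S$ is a *$\gamma$-cover* if $d(v,S)\le\gamma R(v)$ for all $v\in P$. If $R\le\alpha r$, then a $\gamma$-cover of size $k$ is $\gamma\alpha$-fair.

> **Algorithm 1: Centers$(R)$**
> 1. Set $C\leftarrow\emptyset$.
> 2. For each $v\in P$ in nondecreasing order of $R(v)$, add $v$ to $C$ if $d(v,C)>2R(v)$.
> 3. Return $C$.

We call the points of $C$ *centers* and write $m=|C|$. Lemma 1 is standard, and Lemma 2 is the exchange property behind all our results. Both are proved in Appendix A.2.

**Lemma 1.** *Each $v\in P$ has a center $c(v)$ with $d(v,c(v))\le2R(v)$ and $R(c(v))\le R(v)$. Distinct centers satisfy $d(c,c')>R(c)+R(c')$. If $R=\alpha r$ with $\alpha\ge1$, then $m\le k$.*

**Lemma 2.** *Suppose that $O$ is a 1-cover. For $c\in C$, let $o_c$ be a point of $O$ nearest to $c$, and let $F=O\setminus\{o_c:c\in C\}$. Then the points $o_c$ are distinct, $F\cap C=\emptyset$, and*
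$$d(o_c,o_{c'})\le2d(c,c'),\qquad d(o_c,o)\le2d(c,o)\qquad(c,c'\in C,\ o\in F).$$

### 4.1 Max-Min and Max-Sum Diversification

Both algorithms take $R=\alpha r$ and return a superset of $C$, which is automatically $2\alpha$-fair.

**Theorem 3.** *For every $\alpha\ge1$, individually fair max-min diversification has a deterministic $(2,2)$-bicriteria approximation running in $O(n^2)$ time.*

*Proof Sketch.* By Lemma 2, the centers are at least $\mathsf{div}_{\rm mm}(O)/2$ apart. Farthest-point insertion preserves this bound up to size $k$. The full proof is in Appendix A.3.

**Theorem 4.** *For every $\alpha\ge1$, individually fair max-sum diversification has a deterministic polynomial-time $(2,2)$-bicriteria approximation.*

*Proof Sketch.* Passing from $O$ to $C\cup F$ loses a factor 2 only on pairs that involve a center. Completing $C$ by a maximum-weight matching loses a factor 2 only on the pairs inside $F$. The two losses thus fall on different terms. The full proof is in Appendix A.4.

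### 4.2 Sum-Min Diversification

For sum-min diversification, one new point can lower the contributions of many centers at once. We therefore start with a well-separated set of at least $k$ points and introduce centers gradually.

An *item* is a pair $e=(p_e,h_e)$ with $p_e\in P$ and radius $h_e\ge0$. Its ball is
$$B_e=\{p_e\}\cup\{v\in P:d(v,p_e)<h_e\}.$$
A family of items is *separated* if $p_e\notin B_f$ for all distinct members $e,f$.

**Definition 4 (Valid Item).** An item $e$ is valid if every $v\in P$ satisfies
$$d(v,p_e)\le R(v)\qquad\text{or}\qquad d(v,p_e)+R(v)\ge2h_e.$$

Items of radius zero are valid, and decreasing a radius preserves validity. If $R(v)<d(v,p_e)<h_e$, then both alternatives fail. Hence every valid item satisfies
$$v\in B_e\ \Longrightarrow\ d(v,p_e)\le R(v).\tag{1}$$
By Lemma 1, the ball of a valid item therefore contains at most one center.

**Guessing.** Fix $\eta\le1/8$ with $1/\eta$ an integer. Let $\delta\in(0,\eta]$ be the constant defined in Appendix A.6, which depends only on $\eta$, and let $q=\lceil1/\delta\rceil$. We assume $k>q$, since otherwise all $k$-sets can be enumerated. For $o\in O$ put
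$$h_o=\tfrac12d(o,O\setminus\{o\}),\qquad W=\sum_{o\in O}h_o=\tfrac12\mathsf{div}_{\rm sm}(O).$$

A *guess* has two parts:

- a family $G$ of $q$ items at distinct points, each with radius equal to half a positive distance in $P$;
- a number $H=2^i\max_{e\in G}h_e$, where $0\le i\le\lceil\log_2k\rceil$.

We write $h^*=\min_{e\in G}h_e$ and require $h^*\le\delta H$. The guess is *correct* if $G$ consists of $q$ items $(o,h_o)$ with the largest radii and $W\le H\le2W$. A correct guess exists, because for such $G$ we have $h^*\le W/q$ and $\max_Gh_e\le W\le k\max_Gh_e$.

Given a guess, set $R(p_e)=0$ for $e\in G$ and $R=\alpha r$ elsewhere. Compute $C$ by Algorithm 1. By Lemma 1, it contains all the guessed points. Discard the guess if $m>k$ or if an item of $G$ is invalid. For $c\in C$ define
$$\nu_c=\begin{cases}d(c,C\setminus\{c\})&\text{if }R(c)=0,\\ \min\{d(c,C\setminus\{c\}),\,h^*\}&\text{otherwise.}\end{cases}$$

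**The linear program.** We use three parameter settings,
$$(\theta,\omega,\gamma)\in\{(1,1,3),\ (1,\tfrac12,2),\ (2,1,2)\}.$$
Put $\theta_e=\theta$ if $B_e$ contains a center, and $\theta_e=1$ otherwise. For a vector $x$ indexed by items and $\lambda\ge0$, define
$$\varphi_e(\lambda)=(h_e-\theta_e\lambda)^+,\qquad \Phi_x(\lambda)=\sum_ex_e\varphi_e(\lambda),$$
$$\Psi_x(\lambda)=\Phi_x(\lambda)+\sum_{c\in C}\min\{\nu_c,\lambda\}+\omega(k-m)\lambda.$$
For a family $I$, the functions $\Phi_I$ and $\Psi_I$ are those of its indicator vector.

The LP has a variable $x_e\ge0$ for each valid item whose radius is half a positive distance in $P$. It maximizes $z$ subject to
$$\begin{gathered}
\sum_ex_e=k,\qquad\sum_eh_ex_e\le H,\qquad\sum_{e:\,v\in B_e}x_e\le1\quad(v\in P),\\
x_e=1\quad(e\in G),\qquad x_e=0\quad(e\notin G,\ h_e>h^*),\\
z\le\Psi_x(\lambda)\quad(\lambda\ge0).
\end{gathered}$$
The function $\Psi_x$ is piecewise linear and is nondecreasing after its last breakpoint. It suffices to impose the last constraint at $0$ and at the values $h_e/\theta_e$ and $\nu_c$, so the LP has polynomial size.

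**Lemma 3.** *For a correct guess, $O$ is a 1-cover and the LP has value at least $W_C/\theta+\omega W_F$, where $W_C=\sum_{c\in C}h_{o_c}$ and $W_F=\sum_{o\in F}h_o$.*

The next lemma rounds the LP while nearly preserving $\Phi_x$ at all thresholds simultaneously.

**Lemma 4.** *Given a feasible LP solution $x$, a randomized polynomial-time algorithm returns a separated family $I$ of valid items whose balls cover $P$. With probability at least $1/2$, we have $|I|\ge k$ and*
$$\Phi_I(\lambda)\ge\Phi_x(\lambda)-40\eta H\qquad\text{for all }\lambda\ge0.$$

Lemmas 3 and 4 are proved in Appendices A.5 and A.6.

It remains to extract exactly $k$ points. Order $I$ as $e_1,\dots,e_N$ so that the values $\lambda_i=h_{e_i}/\theta_{e_i}$ are nonincreasing, and put $\lambda_{N+1}=0$. For $0\le j\le N$ let
$$C_j=C\setminus(B_{e_1}\cup\dots\cup B_{e_j}),\qquad A_j=\{p_{e_1},\dots,p_{e_j}\}\cup C_j.$$
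Each ball contains at most one center, so $A_j\setminus A_{j+1}$ is empty or consists of a single center.

> **Algorithm 2: Sweep$(I)$**
> 1. Set $j\leftarrow N$ and $Y\leftarrow\emptyset$.
> 2. While $|A_j|+|Y|>k$:
>    - (a) If some $y\in Y$ has $d(y,A_j)\le2R(y)$, delete one such $y$ from $Y$.
>    - (b) Otherwise set $j\leftarrow j-1$. If now $A_j\setminus A_{j+1}=\{c\}$, delete from $Y$ all points at distance at most $\theta\lambda_{j+1}/2$ from $c$.
>    - (c) In either case, while some $v\in P$ has $d(v,A_j\cup Y)>\gamma R(v)$, add one such $v$ to $Y$.
> 3. Return $S=A_j\cup Y$.

**Overview of Algorithm 2.** The sweep discards items in increasing order of $\lambda_i$. A center enters the solution as soon as no remaining ball contains it, and the points of $Y$ repair any other violation of fairness. The size of the solution may grow in an iteration, but it never drops by more than one. It must therefore reach $k$ exactly.

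**Lemma 5.** *Let $I$ be a separated family of at least $k$ valid items whose balls cover $P$. In polynomial time, Algorithm 2 returns a $\gamma$-cover $S$ of size $k$ with*
$$\mathsf{div}_{\rm sm}(S)\ge\min_{\lambda\ge0}\Psi_I(\lambda)-h^*/2.$$

The proof is in Appendix A.7.

**Theorem 5.** *Fix $\varepsilon>0$. For every $\alpha\ge1$ and $2\le k\le n$, individually fair sum-min diversification has randomized polynomial-time $(2+\varepsilon,3)$- and $(\frac83+\varepsilon,2)$-bicriteria approximations. The size and fairness guarantees always hold. The diversity guarantee holds with probability at least $1-2^{-n}$.*

*Proof Sketch.* By Lemma 3, the three settings give LP values at least $W$, $W_C+W_F/2$, and $W_C/2+W_F$. One of the last two is at least $3W/4$. Lemmas 4 and 5 lose only $O(\eta W)$, and the optimum is $2W$. The full proof is in Appendix A.8.

## 5 Conclusion

For max-min and max-sum diversification, the optimal diversity factor and the optimal fairness factor can be achieved together in polynomial time. Once fairness is relaxed by a factor of 2, these problems are thus no harder to approximate than their unconstrained versions.

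For sum-min diversification, we reach each optimal factor separately, up to $\varepsilon$. Whether a $(2+\varepsilon,2)$-approximation exists remains open. The exponent in the running time of our sum-min algorithms also grows rapidly with $1/\varepsilon$, and a practical version would be of interest. We have not evaluated the algorithms experimentally.

## A Missing Proofs

### A.1 Proof of Theorem 2

A *perfect code* in a graph is a set of vertices whose closed neighborhoods partition the vertex set. Deciding whether a 3-regular graph has one is NP-complete [12]. For such a graph on $n$ vertices, we may assume that $4\mid n$ and $n\ge8$. Its perfect codes are exactly its dominating sets of size $k=n/4$.

Give adjacent vertices distance 1 and all other pairs of distinct vertices distance 2. Then $r(v)=1$ for every $v$. If a perfect code exists, it is a 1-fair $k$-selection. Conversely, every $\gamma$-fair $k$-selection with $\gamma<2$ is dominating, and hence is a perfect code. Running the approximation algorithm within its time bound and checking its output thus decides the problem. For a randomized algorithm the error is one-sided. ∎

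### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* If $v$ is added to $C$, take $c(v)=v$. Otherwise an earlier center lies within distance $2R(v)$, and we take that center. If $c'$ is added after $c$, then $d(c,c')>2R(c')\ge R(c)+R(c')$. For $R=\alpha r$, the closed balls of radius $R(c)$ around the centers are therefore disjoint. Each contains at least $n/k$ points, so $m\le k$. ∎

*Lemma 2.* Since $d(c,o_c)\le R(c)$, Lemma 1 shows that the points $o_c$ are distinct. For $c\ne c'$ it also gives
$$d(o_c,o_{c'})\le R(c)+d(c,c')+R(c')\le2d(c,c').$$
For $o\in F$, the choice of $o_c$ gives $d(o_c,o)\le d(o_c,c)+d(c,o)\le2d(c,o)$. As $o\ne o_c$, this implies $d(c,o)>0$, so $F\cap C=\emptyset$. ∎

### A.3 Proof of Theorem 3

Start with $S=C$. While $|S|<k$, add a point that maximizes $d(v,S)$. The fair radii take $O(n^2)$ time to compute by linear-time selection, and the rest takes $O(n\log n+nk)$ time. The output is $2\alpha$-fair by Lemma 1.

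Let $\rho=\mathsf{div}_{\rm mm}(O)$. By Lemma 2, distinct centers are at least $\rho/2$ apart. Each point of $S$ is at distance less than $\rho/2$ from at most one point of $O$. While $|S|<k$, some $o\in O$ thus has $d(o,S)\ge\rho/2$, and so does the next point added. Hence $\mathsf{div}_{\rm mm}(S)\ge\rho/2$. ∎

### A.4 Proof of Theorem 4

Write $d(T)=\frac12\mathsf{div}_{\rm ms}(T)$ for the sum of distances over unordered pairs of $T$, and $d(\mathcal M)$ for the total length of a matching $\mathcal M$. Put $w(v)=\sum_{c\in C}d(v,c)$ and $w(T)=\sum_{v\in T}w(v)$, and let $t=k-m$.

The algorithm chooses a $t$-set $T\subseteq P\setminus C$ and a matching $\mathcal M$ of $\lfloor t/2\rfloor$ pairs in $T$ that maximize
$$w(T)+\lceil t/2\rceil\,d(\mathcal M).\tag{2}$$
It returns $C\cup T$.

To find this choice, try every possible unmatched point if $t$ is odd. On the remaining points, give each pair $uv$ the weight $w(u)+w(v)+\lceil t/2\rceil d(u,v)$, and find a heaviest matching with exactly $\lfloor t/2\rfloor$ edges. Adding dummy vertices, joined by zero-weight edges to the real ones, turns this into maximum-weight perfect matching, which takes polynomial time [6].

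We first show that $d(T)\ge\lceil t/2\rceil d(\mathcal M)$, following [9]. For two edges of $\mathcal M$, the triangle inequality shows that the four distances between them sum to at least twice the length of either edge. That sum is therefore at least the sum of their lengths. The two distances from an unmatched point to the ends of an edge sum to at least the length of that edge. Each edge is thus counted once for itself, once for every other edge, and once for the unmatched point if there is one. This makes $\lceil t/2\rceil$ times in all.

Next, $F$ is a candidate for $T$ by Lemma 2. If $t\ge2$, a uniformly random matching of $\lfloor t/2\rfloor$ pairs in $F$ contains each pair with probability at least $1/t$. So the maximum of (2) is at least $w(F)+d(F)/2$. This also holds for $t\le1$, where $d(F)=0$. Therefore
$$d(C\cup T)=d(C)+w(T)+d(T)\ge d(C)+w(F)+\tfrac12d(F)\ge\tfrac12d(O),$$
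where the last step sums the inequalities of Lemma 2. ∎

### A.5 Proof of Lemma 3

The guessed points belong to $O$, so $O$ is a 1-cover for the modified function $R$. Let $x$ be the indicator vector of the items $(o,h_o)$, $o\in O$.

These items are valid. Indeed, if $d(v,o)>R(v)$, then another point $o'\in O$ has $d(v,o')\le R(v)$, and so $d(v,o)+R(v)\ge d(o,o')\ge2h_o$. Their balls are disjoint because $d(o,o')\ge h_o+h_{o'}$. The other constraints not involving $z$ hold because the guess is correct.

We claim that $\nu_c\ge h_{o_c}$ for every center $c$. Lemma 2 gives $h_{o_c}\le d(o_c,o_{c'})/2\le d(c,c')$ for every other center $c'$. Also, each guessed point $g$ is a center with $R(g)=0$ and $o_g=g$. If $R(c)>0$, the injectivity of $c\mapsto o_c$ shows that $o_c$ is not guessed, so $h_{o_c}\le h^*$. This proves the claim.

Fix $\lambda\ge0$. A center $c$ and the item at $o_c$, of radius $h$, together contribute at least
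$$(h-\theta\lambda)^++\min\{h,\lambda\}\ge h/\theta$$
to $\Psi_x(\lambda)$. For $\theta=1$ this is an equality. For $\theta=2$, the left side equals $h-\lambda$ if $h\ge2\lambda$ and $\min\{h,\lambda\}$ otherwise, and is at least $h/2$ in both cases.

For $o\in F$, Lemma 2 gives $d(c,o)\ge d(o_c,o)/2\ge h_o$ for all $c\in C$. So the item at $o$ has $\theta_e=1$. Since $|F|=k-m$, we can assign it one term $\omega\lambda$, for a contribution of $(h_o-\lambda)^++\omega\lambda\ge\omega h_o$. Summing gives $\Psi_x(\lambda)\ge W_C/\theta+\omega W_F$. ∎

### A.6 Proof of Lemma 4

We sample items, color their conflict graph at random, and keep one color class. Coloring in an order where each vertex has few earlier neighbors is standard (see, e.g., [23]), as is the shifting technique [10] that we apply to the radii. The main task is to make each color depend on only a bounded number of random choices.

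Scale all distances and radii so that $H=1$. Set
$$D=\eta^{-3},\qquad K=(1+\eta)D,\qquad M=\eta^{-4},\qquad\sigma=1+\eta/M.$$
Choose a positive integer $L$ with $\sum_{i>L}\sigma^{-i}\le\eta$, and set
$$Q=K^{1+L/\eta},\qquad\kappa=\frac{\eta^4}{4D^2Q},\qquad\delta=\frac{\eta\kappa}{2Q}.$$
The numbers $D$, $K$, $M$, and $L/\eta$ are integers. For weights $a$ and a set $V$, we write $a(V)=\sum_{v\in V}a_v$. Items with $x_e=0$ are ignored.

**Step 1: Large items.** Let $I_0$ be the set of items with $h_e>\delta$. Since $h^*\le\delta$, they have $x_e=1$. By the packing constraints, each of their balls is disjoint from the ball of every other item.

Put $b_e=|B_e|-1$. Summing the packing constraints and using $\sum_ex_e=k$ gives
$$b(I_0)+\bar b\le n-k,\qquad\text{where }\bar b=\sum_{e\notin I_0}b_ex_e.\tag{3}$$
For $e\notin I_0$, let $\mu_e=b_e/\bar b$, or $\mu_e=0$ if $\bar b=0$. In both cases $b_e=\bar b\mu_e$.

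Let $E=\{e\notin I_0:\mu_e\le\kappa\}$. The items outside $I_0\cup E$ have total $x$-value at most $1/\kappa$. They contribute at most $\delta/\kappa\le\eta$ to any $\Phi_x(\lambda)$, and we discard them. Both weight functions $\bar a\in\{h,\mu\}$ now satisfy
$$\bar a_e\le\kappa\quad(e\in E),\qquad\sum_{e\in E}\bar a_ex_e\le1.\tag{4}$$

**Step 2: Sampling.** Make $D$ copies of each $e\in E$, and keep each copy independently with probability $x_e$. Let $V_0$ be the set of kept copies. A copy inherits the point, ball, and weights of its item.

Each $v\in V_0$ independently draws a *level* $\ell_v$, uniformly among the $M$ largest integers $\ell$ with $\sigma^\ell\le h_v/(1+\eta)$. Put $g_v=\sigma^{\ell_v}$. Since $(1+\eta)\sigma^M\le\exp(2\eta)$,
$$(1-2\eta)h_v\le g_v\le h_v/(1+\eta).\tag{5}$$
Draw $s$ independently and uniformly from $\{0,\dots,L/\eta-1\}$. Call a level $\ell$ *forbidden* if $(\ell-s)\bmod(L/\eta)<L$.

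Let $U(v)=\{w\in V_0\setminus\{v\}:p_v\in B_w\}$. Let $V_1$ consist of the copies $v\in V_0$ such that

- $|U(v)|<K$,
- no $w\in U(v)$ has $\ell_w=\ell_v$, and
- $\ell_v$ is not forbidden.

Given $v\in V_0$, the size of $U(v)$ is a sum of independent indicators. Its mean is at most $D$ by the packing constraint at $p_v$. By Chebyshev's inequality, the first condition fails with probability at most $D/(\eta D)^2=\eta$. The second fails with probability at most $D/M=\eta$, and the third with probability $\eta$. Hence $\mathbb E\,h(V_0\setminus V_1)\le3\eta D$.

**Step 3: The conflict graph.** On $V_1$, draw an arc $v\to w$ if $\ell_v<\ell_w$ and $d(p_v,p_w)<g_w$. Such a $w$ lies in $U(v)$, so all out-degrees are below $K$.

Distinct nonadjacent vertices satisfy
$$d(p_v,p_w)\ge\max\{g_v,g_w\}.\tag{6}$$
To see this, suppose that $g_v\le g_w$ and $d(p_v,p_w)<g_w$. Then $w\in U(v)$, so the two levels differ and $v\to w$ is an arc.

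Let $\Gamma(v)$ be the set of vertices reachable from $v$, including $v$. We claim that $|\Gamma(v)|\le Q$. Levels increase strictly along any path $v=v_0\to v_1\to\cdots$. Call the arc $v_{i-1}\to v_i$ a *jump* if a forbidden level lies between the levels of its ends. In that case $L$ consecutive forbidden levels lie between them, and so
$$d(p_v,p_{v_i})<g_{v_1}+\dots+g_{v_i}\le g_{v_i}\Big(1+\sum_{j>L}\sigma^{-j}\Big)\le h_{v_i}.$$
Every jump on a path from $v$ thus ends in $U(v)$.

It follows that each vertex of $\Gamma(v)$ can be reached from $U(v)\cup\{v\}$ by a path with no jumps. Such a path has fewer than $L/\eta$ arcs. There are at most $K$ starting vertices and at most $K^{L/\eta}$ such paths from each, which proves the claim.

Call $w\in V_1$ *heavy* if, for $\bar a=h$ or $\bar a=\mu$,
$$\sum_{v:\,w\in\Gamma(v)}\bar a_v>\kappa\,\bar a(V_1).$$
For each $\bar a$, the left sides sum over all $w$ to at most $Q\,\bar a(V_1)$. So at most $2Q/\kappa$ vertices are heavy. Let $V_2$ be $V_1$ without the heavy vertices, and put $\Delta=h(V_0\setminus V_2)/D$. Then
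$$\mathbb E\Delta\le3\eta+2Q\delta/\kappa=4\eta.$$

**Step 4: Coloring.** Each $v\in V_2$ independently draws a uniformly random ordering of $K$ colors. In decreasing order of level, each vertex takes its first color that no out-neighbor in $V_2$ has taken. This gives a proper coloring. Let $J$ be the set of vertices of color 1.

Let $I_1=I_0\cup\{(p_v,g_v):v\in J\}$. The output $I$ consists of $I_1$ and an item $(u,0)$ for every point $u$ outside the balls of $I_1$. Its items are valid and its balls cover $P$. It is separated by Step 1 and (6).

**Concentration.** Let $a$ be weights on $E$, fixed in advance, with $0\le a\le\bar a$ for some $\bar a\in\{h,\mu\}$. Define
$$\operatorname{err}(a)=\Big|\frac{a(V_0)}D-\sum_{e\in E}a_ex_e\Big|+\Big|a(J)-\frac{a(V_2)}K\Big|.$$
By (4), the expression inside the first absolute value has mean zero and variance at most $\kappa$.

For the second term, condition on Steps 2 and 3. By symmetry of the colors, each $v\in V_2$ lies in $J$ with probability $1/K$, so the expression again has mean zero. The color of $v$ depends only on the orderings drawn in $\Gamma(v)\cap V_2$. The colors of $v$ and $v'$ are thus independent unless $\Gamma(v)\cap\Gamma(v')\cap V_2\ne\emptyset$. No vertex of $V_2$ is heavy, so
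$$\operatorname{Var}a(J)\le\sum_{v\in V_2}\bar a_v\sum_{w\in\Gamma(v)\cap V_2}\ \sum_{v':\,w\in\Gamma(v')}\bar a_{v'}\le Q\kappa\,\bar a(V_0)^2.$$
Taking square roots and using $\mathbb E\,\bar a(V_0)\le D$, we obtain
$$\mathbb E\operatorname{err}(a)\le\sqrt\kappa+D\sqrt{Q\kappa}\le\eta^2.\tag{7}$$

**Size.** Shrinking a radius does not enlarge a ball, so
$$|I|\ge n-\sum_{e\in I_1}(|B_e|-1)\ge n-b(I_0)-\bar b\,\mu(J).$$
By (3), we have $|I|\ge k$ whenever $\mu(J)\le1$. Now $\mu(J)\le\frac1{1+\eta}+\operatorname{err}(\mu)$. By (7) and Markov's inequality, $\mu(J)>1$ has probability at most $\eta(1+\eta)\le1/4$.

**Value.** Let $f(\lambda)=\sum_{e\in E}x_e\varphi_e(\lambda)$. This function is continuous, nonincreasing, at most 1, and eventually zero. For each integer $1\le i\le f(0)/\eta$, let $t_i$ be the largest number with $f(t_i)=i\eta$. The weights $\varphi(t_i)$ lie between $0$ and $h$. By (7), the sum $Z=\sum_i\operatorname{err}(\varphi(t_i))$ has $\mathbb EZ\le\eta$. For every $i$,
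$$\sum_{v\in J}\varphi_v(t_i)\ge\frac DKf(t_i)-\Delta-Z\ge f(t_i)-\eta-\Delta-Z.$$

Take any $\lambda\ge0$. If $f(\lambda)\ge\eta$, then $i=\lfloor f(\lambda)/\eta\rfloor$ satisfies $t_i\ge\lambda$, and monotonicity gives
$$\sum_{v\in J}\varphi_v(\lambda)\ge f(\lambda)-2\eta-\Delta-Z.$$
This inequality is trivial if $f(\lambda)<\eta$.

Replacing $h_v$ by $g_v$ cannot increase $\theta_v$. By (5), it therefore lowers $\varphi_v(\lambda)$ by at most $2\eta h_v$. Adding the loss from Step 1, we get for all $\lambda\ge0$
$$\Phi_I(\lambda)\ge\Phi_x(\lambda)-X,\qquad X=3\eta+\Delta+Z+2\eta\,h(J).$$
Since $\mathbb E\,h(J)\le D/K\le1$, we have $\mathbb EX\le10\eta$. So $X>40\eta$ has probability at most $1/4$. A union bound with the failure probability for the size completes the proof. ∎

### A.7 Proof of Lemma 5

**Uncovered points.** Let $y\in P$, and suppose that $c(y)\notin A_j$. Then $c(y)\in B_{e_i}$ for some $i\le j$. By (1) and Lemma 1,
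$$d(y,p_{e_i})\le2R(y)+R(c(y))\le3R(y).$$
Every $A_j$ is thus a 3-cover, and $Y$ stays empty when $\gamma=3$.

If $d(y,A_j)>2R(y)$, then $c(y)\notin A_j$, so the bound above applies. Also $d(y,p_{e_i})>R(y)$, and the validity of $e_i$ gives $2h_{e_i}\le4R(y)$. Since $B_{e_i}$ contains a center, $h_{e_i}=\theta\lambda_i\ge\theta\lambda_j$. We conclude that
$$d(y,A_j)>2R(y)\ \Longrightarrow\ j\ge1\ \text{ and }\ 2R(y)\ge\theta\lambda_j.\tag{8}$$

**Invariants.** Write $\lambda=\lambda_{j+1}$ for the current $j$. While $j=N$, the set $Y$ is empty. For $j<N$, the following hold at the end of every iteration:

- (i) Each $y\in Y$ has $d(y,A_j\cap A_{j+1})>2R(y)\ge\theta\lambda$.
- (ii) Distinct points of $Y$ are more than $\theta\lambda$ apart.
- (iii) Each $y\in Y$ has $d(y,A_j)>\theta\lambda/2$.

A point $y$ inserted under the current value of $j$ has $d(y,A_j)>2R(y)$. Any other $y\in Y$ was present when $j$ was last decreased. Step (a) did not apply at that time, so $d(y,A_{j+1})>2R(y)$. In both cases (8) gives (i).

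Of two points in $Y$, the one inserted later, say $y$, is at distance more than $2R(y)\ge\theta\lambda$ from the other. This gives (ii). The argument also applies immediately after $j$ is decreased, so by the triangle inequality step (b) deletes at most one point.

Finally, (iii) is clear for points inserted under the current $j$. For the others it follows from (i) and the deletion in step (b). In particular, $Y\cap A_j=\emptyset$.

**Size and fairness.** The balls of $I$ cover $P$, so $A_N$ is a 1-cover by (1). It has $N\ge k$ points. Step (c) ensures that $A_j\cup Y$ is a $\gamma$-cover after each iteration.

Step (a) lowers the size by one. Step (b) removes at most one point from $A_{j+1}$, and it deletes a point of $Y$ only if it also adds a center. So no iteration lowers the size by more than one.

A point inserted under a given $j$ is never deleted by step (a) under that same $j$. There are therefore at most $n+1$ iterations for each $j$. When $j=0$, the set $A_0=C$ is a 2-cover with at most $k$ points. If the loop condition still holds, then $Y\ne\emptyset$ and step (a) applies, so $j$ never becomes negative. The algorithm thus stops in polynomial time with exactly $k$ points.

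**Diversity.** Consider the final $j$ and $Y$, with $\lambda=\lambda_{j+1}$. We bound the distance from each point of $S$ to the rest of $S$.

- *A point $p_{e_i}$ with $i\le j$ contributes at least $h_{e_i}$.* Its ball contains no other item's point, by separation, and no point of $C_j$, by definition. It contains no point of $Y$, by (i) and (1).
- *A point of $Y$ contributes at least $\omega\lambda$.* This follows from (ii) and (iii), because $Y\ne\emptyset$ implies $\gamma=2$ and hence $\omega=\theta/2$.
- *A center $c\in C_j$ contributes at least $\min\{\nu_c,\lambda\}$, with at most one exception.* Its distance to the other centers is at least $\nu_c$. Its distance to each $p_{e_i}$ with $i\le j$ is at least $h_{e_i}\ge\lambda$. By (i), its distance to $Y$ is at least $\lambda$ unless $c\in A_j\setminus A_{j+1}$.

The exceptional center $c$ lies in $B_{e_{j+1}}$ and differs from $p_{e_{j+1}}$. By (1) we have $R(c)>0$, so $\nu_c\le h^*$. By (iii), it contributes at least
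$$\min\{\nu_c,\lambda/2\}\ge\min\{\nu_c,\lambda\}-h^*/2.$$

We have $\varphi_{e_i}(\lambda)=0$ for $i>j$, and $\varphi_{e_i}(\lambda)\le h_{e_i}-\lambda$ for $i\le j$. Hence $\sum_{i\le j}h_{e_i}\ge\Phi_I(\lambda)+j\lambda$.

Put $t=m-|C_j|$. Each ball contains at most one center, so $t\le j$. From $|S|=k$ we get $(j-t)+|Y|=k-m$. Since $\omega\le1$,
$$\begin{aligned}
\mathsf{div}_{\rm sm}(S)+\frac{h^*}2&\ge\Phi_I(\lambda)+j\lambda+\sum_{c\in C_j}\min\{\nu_c,\lambda\}+\omega\lambda|Y|\\
&\ge\Phi_I(\lambda)+t\lambda+\sum_{c\in C_j}\min\{\nu_c,\lambda\}+\omega\lambda(k-m)\\
&\ge\Psi_I(\lambda).\qquad\blacksquare
\end{aligned}$$

### A.8 Proof of Theorem 5

We may assume $\varepsilon\le1$. Take $\eta=1/\lceil500/\varepsilon\rceil$. If $k\le q$, enumerate all $k$-sets and return the most diverse $2\alpha$-fair one, which exists by Lemma 1.

Otherwise, keep the output of the algorithm of Theorem 3 as a fallback. For every guess and every parameter setting with the desired $\gamma$, solve the LP. If it is feasible, apply Lemma 4 independently $n$ times, and run Algorithm 2 on each resulting family that has at least $k$ items. Return the most diverse set found.

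There are $n^{O(q)}$ guesses, so the running time is polynomial for fixed $\varepsilon$. Since $R\le\alpha r$ for every guess, Lemma 5 shows that every candidate is a $\gamma\alpha$-fair $k$-selection.

Fix a correct guess and a parameter setting, and let $z$ be the LP value. With probability at least $1-2^{-n}$, one of the roundings succeeds. Using $h^*\le\eta H$ and $H\le2W$, Lemmas 4 and 5 then give
$$\mathsf{div}_{\rm sm}(S)\ge z-40\eta H-h^*/2\ge z-82\eta W.$$

For $\gamma=3$, Lemma 3 gives $z\ge W_C+W_F=W$. As $\mathsf{div}_{\rm sm}(O)=2W$, the ratio is at most
$$\frac2{1-82\eta}\le2+\varepsilon.$$

For $\gamma=2$, the two settings have LP values at least $W_C+W_F/2$ and $W_C/2+W_F$. These bounds sum to $3W/2$, so one setting has $z\ge3W/4$. The ratio is at most
$$\frac2{3/4-82\eta}\le\frac83+\varepsilon.\qquad\blacksquare$$
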